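\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{An exchange argument for reliable communication over a black box with a distortion guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short, self-contained proof is given of a theorem of Agarwal, Mitter and Sahai. Suppose that a set of channels with finite alphabets carries an i.i.d.\ source within additive distortion $D$, the probability of excess distortion vanishing uniformly over the set. The theorem says that random codes then achieve every rate below the rate-distortion function, with no change in the law of the channel input. The decoder used here discards the codewords which are covered by an optimal source code of the same rate. The analysis consists of one exchange of a distortion ball and three lines of entropy calculation. Typical sets, the method of types, the law of large numbers and continuity of the rate-distortion function are not needed. Consequences for separation and for the unicast multi-user setting are recorded.
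\end{abstract}

\section{Introduction}

In this paper, the basic theorem of Agarwal, Mitter and Sahai \cite[Theorem 1]{AMS} is given a simpler proof.

Let $\mathbb X$ and $\mathbb Y$ be finite alphabets, and consider a channel from $\mathbb X^n$ to $\mathbb Y^n$ about which one fact is known: when its input is the i.i.d.\ $X$ source, the average distortion between input and output exceeds $D$ with probability at most $\omega_n$, where $\omega_n\to0$. The theorem asserts that one random code communicates reliably over all such channels at any given rate $R$ below the rate-distortion function $R^I_X(D)$, and that the code presents the channel with an input distributed exactly as the source.

The idea of the proof is to let a source code design the channel decoder. Suppose that $M\le 2^{nR}$ messages are to be sent. Choose $M$ distortion balls whose union has the largest possible probability, say $\alpha$. The decoder ignores every codeword in this union, and looks among the others for one within distortion $D$ of the channel output. Two facts are needed:
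\begin{itemize}
\item Outside the union, every ball has probability at most $\alpha/M$, since otherwise exchanging it for one of the chosen balls would cover more. The error probability is therefore at most $\omega_n+2\alpha$.
\item $\alpha$ is exponentially small. This is seen by applying the entropy inequalities of Shannon's converse \cite{Shannon} to the source conditioned on the union.
\end{itemize}
Both facts are proved in full. This route has the following advantages:
\begin{itemize}
\item There is no auxiliary parameter to be chosen and later sent to zero, and the error bound holds at every block-length.
\item No limit theorem is quoted, and nothing about $R^I_X(D)$ is used except its definition.
\item The first fact holds for any source and any distortion function on the given alphabets.
\end{itemize}

The theorem first appeared in \cite{ASM}. The proofs in \cite{ASM} and \cite{AMS} restrict the decoder to $\epsilon$-typical codewords. They use the law of large numbers, a Sanov bound for each conditional type, a count of the types, and finally the continuity of the rate-distortion function in the source distribution, which is quoted.

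Lomnitz and Feder \cite{LF} show that the empirical mutual information between input and output is achievable over an unmodeled channel. Their estimate is also obtained by the method of types. To deduce the theorem from it, one still has to control the type of the input and pass to the limit in the rate-distortion function.

Elkayam and Feder \cite{EF} give a short information-spectrum argument for a single general channel. They assume that the source has a set of probability close to one within which every distortion ball is small, and refer to the method of types for the fact that i.i.d.\ sources have such a set. The exchange argument constructs this set. Balls can also be bounded through the tilted information of Kostina and Verd\'u \cite{KV}, which rests on the dual characterization of the rate-distortion function.

Agarwal and Mitter \cite{AM} prove an operational duality between covering and packing, which is close in spirit to the present argument. Their source is uniform on one type class. No such symmetry is used here.

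Each of the two techniques used below is known. The exchange is the usual local improvement step for maximum coverage; see \cite{NWF}, and see \cite{WJ} for a related averaging over the cells of a source code. Conditioning on the success of a code and then repeating the weak converse is the change of measure method of Gu and Effros \cite{GE} and Tyagi and Watanabe \cite{TW}. The exponent obtained for $\alpha$ is the known strong converse exponent of lossy source coding \cite[Problem 9.6]{CK}, \cite{HO}. The contribution of this paper is the decoder built from an optimal source code, the bound $\omega_n+2\alpha$, and the proof of the theorem which results.

\section{Outline of the paper}

Section \ref{Notation} fixes the notation. Section \ref{Basic} contains the basic theorem and its entire proof, and nothing after it is needed for that proof. The separation theorem is deduced in Section \ref{Separation} and the multi-user version in Section \ref{Multi}. Section \ref{Other} explains what the argument gives for sources with memory. Section \ref{Recap} is a summary.

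\section{Basic notation and definitions}\label{Notation}

The setting is that of \cite{AMS}. Logarithms are to base $2$, $\KL(\cdot\|\cdot)$ is relative entropy, and a minimum over the empty set is $+\infty$.

$\mathbb X$ and $\mathbb Y$ are finite sets and $X$ has distribution $p$ on $\mathbb X$. Letters of probability zero are deleted, so that $p>0$. The i.i.d.\ $X$ source of length $n$ is $X^n$, and its law is $P_n(x^n)=\prod_i p(x_i)$. The distortion function is $d:\mathbb X\times\mathbb Y\to[0,\infty)$, and $d^n(x^n,y^n)=\sum_i d(x_i,y_i)$. The \emph{ball} with center $y^n\in\mathbb Y^n$ is
\[
\mathbb B(y^n)\triangleq\{x^n\in\mathbb X^n : d^n(x^n,y^n)\le nD\}.
\]
The rate-distortion function is
\begin{equation}\label{RD}
R^I_X(D)\triangleq\min\{I(S;T) : S\sim p,\ E\,d(S,T)\le D\},
\end{equation}
where $(S,T)$ ranges over pairs of random variables with values in $\mathbb X\times\mathbb Y$.

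A channel $c=\langle c^n\rangle_1^\infty$ is an arbitrary sequence of transition probabilities from $\mathbb X^n$ to $\mathbb Y^n$, as in \cite{VH}. A set $\mathbb A$ of channels \emph{directly communicates the source within distortion $D$} if there are numbers $\omega_n\to0$ such that the output $Y^n$ produced by the input $X^n$ satisfies
\begin{equation}\label{Hyp}
\Pr\big(X^n\notin\mathbb B(Y^n)\big)\le\omega_n\qquad\text{for all } n \text{ and all } c\in\mathbb A.
\end{equation}

At block-length $n$, a code of rate $R\ge0$ has $M=2^{\lfloor nR\rfloor}$ messages. Its encoder maps messages to $\mathbb X^n$, and its decoder maps $\mathbb Y^n$ to messages or to an error symbol. Codes may be random: the encoder and decoder are drawn jointly, independently of the message and the channel, and probabilities include this draw. Rate $R$ is \emph{reliably achievable} over $\mathbb A$ if some code of rate $R$ has error probability tending to $0$ uniformly over messages and over $c\in\mathbb A$. The \emph{capacity} of $\mathbb A$ is the supremum of these rates. Rate $0$ is always achievable.

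A code will be called \emph{matched} if, for every $n$ and every message, the channel input has law $P_n$. In \cite{AMS}, the consumption of channel resources is determined by the law of the input. A matched code therefore consumes the same channel resources as the source.

\section{Basic theorem}\label{Basic}

The theorem is stated and proved first, and the proof is then compared with the original one.

\subsection{Basic theorem and its proof}

\begin{thm}\label{Main}
Let the set of channels $\mathbb A$ directly communicate the i.i.d.\ $X$ source within distortion $D$, and let $0\le R<R^I_X(D)$. There are a constant $\gamma>0$ and a matched random code of rate $R$, both depending only on $p,d,D,R$, such that for every block-length $n$, every message and every $c\in\mathbb A$,
\[
\Pr(\mathrm{error})\le\omega_n+2\cdot2^{-n\gamma}.
\]
In particular, with random codes the capacity of $\mathbb A$ is at least $R^I_X(D)$, and these rates are achieved with the same channel resources as are consumed by the source.
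\end{thm}

\begin{proof}
Fix $n$ and let $M=2^{\lfloor nR\rfloor}$. Choose $v^n(1),\dots,v^n(M)\in\mathbb Y^n$, with repetitions allowed, so that
\[
\mathbb U\triangleq\mathbb B(v^n(1))\cup\dots\cup\mathbb B(v^n(M))
\]
has the largest possible probability $\alpha\triangleq P_n(\mathbb U)$. Assign each $x^n\in\mathbb U$ to the first of these balls which contains it, and let $\phi(x^n)$ be the center of that ball. This divides $\mathbb U$ into $M$ cells, some possibly empty.

\medskip
\emph{Codebook generation and decoding:} Draw $M$ codewords independently from $P_n$, so that the code is matched. On receiving $y^n$, output the message whose codeword lies in $\mathbb B(y^n)\setminus\mathbb U$ if there is exactly one such message, and the error symbol otherwise.

\medskip
\emph{The exchange:} Some cell has probability at most $\alpha/M$. Replace its ball by an arbitrary ball $\mathbb B(y^n)$. The other cells remain covered, and $\mathbb B(y^n)\setminus\mathbb U$ becomes covered. The covered probability cannot increase, so
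\begin{equation}\label{Exchange}
P_n\big(\mathbb B(y^n)\setminus\mathbb U\big)\le\frac{\alpha}{M}\qquad\text{for every } y^n\in\mathbb Y^n.
\end{equation}

Now fix a message and a channel $c\in\mathbb A$, and let $Y^n$ be the output. The transmitted codeword has law $P_n$, so by (\ref{Hyp}) it fails to lie in $\mathbb B(Y^n)\setminus\mathbb U$ with probability at most $\omega_n+\alpha$. Each of the other $M-1$ codewords is independent of $Y^n$, so by (\ref{Exchange}) it lies in that set with probability at most $\alpha/M$. Hence
\begin{equation}\label{OneShot}
\Pr(\mathrm{error})\le\omega_n+2\alpha.
\end{equation}

\emph{The size of $\alpha$:} Define
\[
\gamma\triangleq\min\Big\{\KL(p_S\|p)+\max\{0,\,I(S;T)-R\}\ :\ E\,d(S,T)\le D\Big\},
\]
where $(S,T)$ has any law on $\mathbb X\times\mathbb Y$ and $p_S$ is the law of $S$. A continuous nonnegative function is being minimized over a compact set. At a zero of this function one would have $S\sim p$ and $I(S;T)\le R<R^I_X(D)$, contrary to (\ref{RD}). Thus $\gamma>0$.

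It remains to show that $\alpha\le2^{-n\gamma}$, and it may be assumed that $\alpha>0$. Let $Z^n$ have the law $P_n$ conditioned on $\mathbb U$, and let $V^n=\phi(Z^n)$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $Z^n$, and put $(S,T)=(Z_J,V_J)$. Since $Z^n\in\mathbb B(V^n)$, this pair satisfies $E\,d(S,T)\le D$. Further, $\Pr(Z^n=x^n)=P_n(x^n)/\alpha$ on $\mathbb U$, and $V^n$ is a function of $Z^n$ with at most $2^{nR}$ values. By the chain rule, and because conditioning does not increase entropy,
\begin{align}
H(Z^n)&=\log\alpha+nE\log\frac1{p(S)}=\log\alpha+nH(S)+n\KL(p_S\|p),\label{H0}\\
H(Z^n)&\le\sum_{i=1}^n H(Z_i)\le nH(S),\label{H1}\\
H(Z^n)&=H(V^n)+H(Z^n|V^n)\le nR+\sum_{i=1}^n H(Z_i|V_i)\le nR+nH(S|T).\label{H2}
\end{align}
Here the two sums are equal to $nH(S|J)$ and $nH(S|T,J)$. Comparing (\ref{H0}) with (\ref{H1}) and with (\ref{H2}) gives
\[
-\frac1n\log\alpha\ \ge\ \KL(p_S\|p)+\max\{0,\,I(S;T)-R\}\ \ge\ \gamma .
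\]
Together with (\ref{OneShot}), this proves the theorem.
\end{proof}

\subsection{Comments}

The random codebook and the division into two error events are the same as in \cite{AMS}. The differences are the following:
\begin{itemize}
\item The $\epsilon$-typical set is replaced by the complement of $\mathbb U$. This removes the parameter $\epsilon$, the law of large numbers and the limit $\epsilon\to0$.
\item The probability of accepting a wrong codeword is the main calculation in \cite{AMS}, carried out with Sanov's bound and a sum over types. Here it is the pigeonhole bound (\ref{Exchange}). Rejection of the true codeword by $\mathbb U$ and acceptance of a wrong one are controlled by the same number $\alpha$, so only one quantity has to be estimated.
\item Continuity of the rate-distortion function in the source distribution is not needed. The one analytic step which remains is that a continuous function on a compact set attains its minimum.
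\end{itemize}

The channel enters only through (\ref{Hyp}) and through the independence of its output from the unused codewords. Thus the set $\mathbb A$ may be infinite, and its members need not be causal or stationary. No condition is placed on the value of $D$, or on $d$ beyond those of Section \ref{Notation}.

The set $\mathbb U$ is defined by a finite optimization which may be expensive to carry out. The simplification claimed is of the proof, and not of the computation performed by the decoder.

\section{Universal source-channel separation}\label{Separation}

The separation theorem follows from Theorem \ref{Main} by the layering argument of \cite{AMS}, which is recalled for completeness.

Let $\mathbb K$ be a set of channels with common finite input and output alphabets. It is \emph{capable of communicating the source within distortion $D$} if there is an encoder-decoder pair $(e,f)$, possibly random, such that the cascades of $e$, $k$ and $f$, for $k\in\mathbb K$, satisfy (\ref{Hyp}). Let $R^P_X(D)$ be the infimum of the rates of source codes whose probability of exceeding distortion $D$ tends to $0$.

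\begin{thm}\label{Sep}
Let random codes be permitted.
\begin{itemize}
\item[(a)] If $\mathbb K$ is capable of communicating the i.i.d.\ $X$ source within distortion $D$, then every rate $R<R^I_X(D)$ is reliably achievable over $\mathbb K$, with the same law at the channel input as in the original system.
\item[(b)] If a rate $R>R^P_X(D)$ is reliably achievable over $\mathbb K$, then a source code followed by that channel code communicates the source within distortion $D$. The law at the channel input is that of the channel code with a uniform message.
\end{itemize}
\end{thm}

\begin{proof}
For (a), apply Theorem \ref{Main} to the set of cascades, drawing the codebook independently of $(e,f)$. Its encoder followed by $e$, and $f$ followed by its decoder, form a code for $\mathbb K$. The input of $e$ still has law $P_n$, so the law of the input of $k$ is unchanged.

For (b), take a source code of rate $R$ whose probability of excess distortion tends to $0$. Add to its index an independent shared uniform shift modulo $2^{\lfloor nR\rfloor}$, send the result with the channel code, and remove the shift before source decoding. The message is uniform and independent of the channel code. The probability of excess distortion is at most that of the source code plus the error probability of the channel code.
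\end{proof}

In \cite[Theorem 2]{AMS}, part (b) is written with $R^I_X(D)$ in place of $R^P_X(D)$, by appeal to the classical rate-distortion theorem. That identification is not reproved here, and it plays no part in the proofs above.

\section{Generalization to the unicast multi-user setting}\label{Multi}

Consider $N$ users. For each pair $i\ne j$, an i.i.d.\ source $X_{ij}$ is to be carried from user $i$ to user $j$. Each pair has its own finite alphabets, additive distortion function and distortion level $D_{ij}$, and the sources are mutually independent. A medium is a sequence of transition probabilities from the tuple of all inputs to the tuple of all outputs.

\begin{thm}\label{MU}
Suppose that, with these independent sources as inputs, (\ref{Hyp}) holds for every pair $(i,j)$, uniformly over a set of media. Then, with random codes, any rates $R_{ij}<R^I_{X_{ij}}(D_{ij})$ are simultaneously reliably achievable over this set, and the joint law of the inputs is that of the sources.
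\end{thm}

\begin{proof}
Let each pair use the code of Theorem \ref{Main}, with independent codebooks. For every tuple of messages, the transmitted codewords have the joint law of the sources, and the unused codewords are independent of all outputs. The derivation of (\ref{OneShot}) therefore applies to each pair, and so does the bound of Theorem \ref{Main}. Sum these bounds over the $N(N-1)$ pairs.
\end{proof}

Multi-user separation \cite[Theorem 4]{AMS} follows as in Section \ref{Separation}. Theorem \ref{MU} is applied to the medium together with its modems, and the construction in Theorem \ref{Sep}(b) is applied to each pair with independent shifts.

\section{Other applications}\label{Other}

\subsection{An operational view for arbitrary sources}

In this subsection, $P_n$ is an arbitrary law on $\mathbb X^n$ and $d^n$ is an arbitrary nonnegative function on $\mathbb X^n\times\mathbb Y^n$. The alphabets remain finite. Let $\alpha_n(R)$ be the largest probability of a union of $2^{\lfloor nR\rfloor}$ balls. The strong converse threshold for source coding is
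\[
R^*\triangleq\sup\{R\ge0:\alpha_n(R)\to0\},
\]
with $R^*=0$ if there is no such $R$.

\begin{thm}\label{General}
Suppose that at least one channel directly communicates the source within distortion $D$.
\begin{itemize}
\item[(a)] If $0\le R<R^*$, one matched random code of rate $R$ is reliable over every set of channels which directly communicates the source within distortion $D$.
\item[(b)] If $R>R^*$, there is a channel which directly communicates the source within distortion $D$ and over which no matched random code of rate $R$ is reliable.
\end{itemize}
\end{thm}

\begin{proof}
The proof of (\ref{OneShot}) used no property of $P_n$ or $d^n$, and $\alpha_n(R)$ is nondecreasing in $R$. This proves (a).

For (b), choose $r$ with $R^*<r<R$, so that $\alpha_n(r)$ does not tend to $0$. Define $\mathbb U$ and $\phi$ as in the proof of Theorem \ref{Main}, using $L=2^{\lfloor nr\rfloor}$ balls. Modify the given channel so that it outputs $\phi(x^n)$ whenever $x^n\in\mathbb U$. Then (\ref{Hyp}) still holds. Use a matched code with a uniform message from a set of size $M=2^{\lfloor nR\rfloor}$. The input lies in $\mathbb U$ with probability $\alpha_n(r)$. When it does, decoding can be correct only if the message is among those which the decoder assigns to the $L$ centers. The message is independent of the decoder, so the latter event has probability at most $L/M$. The average error probability is thus at least $\alpha_n(r)-L/M$, which does not tend to $0$.
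\end{proof}

Part (b) shows that the estimate of $\alpha$ in Section \ref{Basic} is not a detour. Whenever its hypothesis can be met, the basic theorem with matched codes itself implies that $\alpha_n(R)\to0$ for $R<R^I_X(D)$.

\subsection{Stationary ergodic sources}

Consider a stationary ergodic source, finite alphabets, an additive distortion function with $\min_y d(x,y)=0$ for every $x$, and $D>0$. Its rate-distortion function is
\[
\lim_{n\to\infty}\frac1n\min\{I(X^n;Y^n):E\,d^n(X^n,Y^n)\le nD\}.
\]
Kieffer's strong converse \cite{Kieffer} states that, for block source codes of a fixed rate below this value, the probability of meeting distortion $D$ tends to $0$. Given this cited result, (\ref{OneShot}) shows that every such rate is reliably achievable, by a matched random code, over any set of channels satisfying (\ref{Hyp}). The corresponding theorem of \cite{AMS2} assumes that the source is $\psi$-mixing.

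\section{Discussion and recapitulation}\label{Recap}

A source code which cannot be improved by changing one codeword leaves only a small part of each distortion ball uncovered. This observation bounds the error probability over a black box by the probability that the box fails, plus twice the probability that the best source code of the same rate succeeds. For an i.i.d.\ source on a finite alphabet and a rate below $R^I_X(D)$, the latter probability is exponentially small by (\ref{H0})--(\ref{H2}). The basic theorem of \cite{AMS} follows, with its uniformity over channels and messages and its statement on channel resources.

\end{document}
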